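\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypothesis}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\G{\mathcal G}
\def\cP{\mathcal P}
\def\cE{\mathcal E}
\def\ve{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}
\title{Dimension-free $1/t$ bound for the synchronization of reflected diffusions with time-dependent dissipative drift in convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider two diffusions with the same drift and the same additive Brownian noise, normally reflected in a convex body of diameter $D$ in $\R^n$. The drift is Lipschitz and dissipative in space. It may depend on time and need not be a gradient. We prove that the mean distance at time $t$ is at most $CD^3/t$. The constant $C$ is numerical: it depends neither on the dimension, nor on the shape of the body, nor on the size or Lipschitz constant of the drift. On an interval the decay is exponential. For balls of every dimension $n\ge2$, we show that our bound is attained up to a numerical factor at each $t\ge D^2$, by a drift and starting points chosen according to $t$. The same examples show that the derivative of the flow has no decay that is uniform in the drift. The upper bound combines a rigidity estimate for crossing chords with an almost monotone functional of the conditional covariance of their directions.
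\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $K\subset\R^n$ be a compact convex set with nonempty interior and diameter $D$, and let $B$ be a standard Brownian motion in $\R^n$. We study the normally reflected diffusion
\begin{equation}\label{SDE}
dX^x_t=b(t,X^x_t)\,dt+dB_t+d\Phi^x_t,\qquad X^x_t\in K,\qquad X^x_0=x.
\end{equation}
Here $\Phi^x$ is continuous, of locally bounded variation, and $\ip{X^x_t-z}{d\Phi^x_t}\le0$ for all $z\in K$. All starting points share the same $B$. We assume that, for some $L\ge0$,
\begin{equation}\label{diss}
\ip{b(t,x)-b(t,y)}{x-y}\le L|x-y|^2,
\end{equation}
and call $b$ \emph{dissipative} if $L=0$. In that case $|X^x_t-X^y_t|$ is nonincreasing, and we ask how fast the noise forces it to zero.

The question comes from Ciccarella \cite{Cic}, who bounds the gradient of solutions to Neumann problems on an interval by differentiating the Feynman--Kac formula. The derivative of the reflected flow vanishes once the boundary has been hit, so its mean is controlled by a survival probability. The method allows drifts that depend on time and have no limit, and an extension to several dimensions is announced there. We determine how much of this contraction of the flow survives in $\R^n$ when nothing is known about the size of the drift.

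For $n=1$ the flow preserves order, so $\E|X^x_t-X^y_t|=|\E X^x_t-\E X^y_t|$. If $L=0$, mirror coupling \cite{LR} bounds this by $CDe^{-ct/D^2}$, whatever the drift. In higher dimensions there is still a universal law, but a different one.

\begin{thm}\label{main}
There are numerical constants $C,c>0$ such that, under Hypothesis \ref{hyp}, for all $n\ge1$, $x,y\in K$ and $t>0$,
\begin{equation}\label{main1}
\E|X^x_t-X^y_t|\le CD^3\left(\frac1t+L\right).
\end{equation}
If $L=0$, then also, for every $\rho>0$,
\begin{equation}\label{main2}
\P\left(|X^x_t-X^y_t|>\rho\right)\le2\exp\left(-c\rho t/D^3\right).
\end{equation}
\end{thm}

\begin{thm}\label{lower}
There is a numerical constant $c>0$ with the following property. Let $n\ge2$, let $K$ contain a ball of radius $R$, and let $t\ge R^2$. Then there are points $x,y\in K$ with $|x-y|=cR^3/t$, and a drift satisfying Hypothesis \ref{hyp} with $L=0$, such that
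\[
\P\left(|X^x_t-X^y_t|\ge\tfrac12|x-y|\right)\ge\tfrac12 .
\]
At each time, this drift is minus the gradient of a convex function.
\end{thm}

Thus, for a ball of any dimension $n\ge2$ and $t\ge D^2$, the supremum of $\E|X^x_t-X^y_t|$ over starting points and dissipative drifts lies between two numerical multiples of $D^3/t$. We do not compute the constants, and we do not discuss the optimality of the term $L$.

In Theorem \ref{lower}, the derivative of $z\mapsto X^z_t$ in the unit direction of $y-x$ has mean norm at least $1/4$, on average over the segment $[x,y]$. So for $n\ge2$, a bound on the norm of this derivative, as in \cite{Cic}, cannot give decay uniformly in the drift. The reason is that a dissipative flow can fold a curve, which brings its endpoints together without shortening it.

For the same reason Theorem \ref{main} cannot be proved by linearization. We follow the chord between the two solutions at its true length $r$. With $D=1$, the ideas are these.
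\begin{enumerate}[(1)]
\item A small shift of the noise slides the chord along itself. Since $K$ is bounded, a sliding chord has to turn. Smooth turning costs only a fraction $r^2$ of its length per unit time, which suggests the slower rate $t^{-1/2}$.
\item We compare the chord with the other chords that could have passed through the same point. Up to errors of second order, it can only turn orthogonally to them. Hence it either loses a fraction $r$ of its length, as at a crease, or creates new directions.
\item The creation of directions is recorded by a functional of the covariance of the chord, conditioned on its position. This functional is bounded and almost monotone, so only a limited amount of turning is possible.
\item When the directions fill many dimensions, confinement is felt in a short time. We use one time scale for each dyadic size of the eigenvalues of the covariance. The resulting series converges, and this removes the dimension.
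\end{enumerate}

We now discuss earlier work. For $b=0$, the pair $(X^x,X^y)$ was studied by Cranston and Le Jan \cite{CLJ} in convex planar domains. Burdzy and Chen \cite{BC} and Burdzy, Chen and Jones \cite{BCJ} treated other planar domains, and the last paper identifies an exponential rate under a positivity condition. For $b=0$, convergence in convex bodies of any dimension follows from the absence of shy couplings \cite{Ken,BBK}. Derivatives of reflected flows are described in \cite{DZ,Bur}. The general criteria for synchronization by noise in \cite{FGS1,FGS2} concern time-homogeneous systems and rest on local stability or on an order.

Another line of research compares the \emph{laws} of $X^x_t$ and $X^y_t$, and is free to use different noises for the two solutions. It gives exponential, dimension-free estimates, see \cite{LR,Ebe,Lop}. The laws of noisy iterations of nonexpansive maps, the setting of Section \ref{S2}, are compared in \cite{FMTT,AT}. Theorem \ref{lower} shows that exponential rates do not carry over to a common noise. We know of no earlier rate for $|X^x_t-X^y_t|$ that is uniform over dissipative drifts when $n\ge2$, even with constants depending on $n$.

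Several ingredients are borrowed. Lemma \ref{affine} is a version of Bruck's principle \cite{Bru} that a nonexpansive map is almost affine where it is almost isometric. Lemma \ref{slide} imitates the fact that the second derivatives of an isometric immersion of flat space are normal. The steering in Lemma \ref{mono} is the coupling by change of measure of \cite{ATW}. The functional of Section \ref{S4} is a variant of the effective dimension of ridge regression \cite{Zha}. Random folds of the line, which underlie Theorem \ref{lower}, are a known example of iterated maps with Lipschitz constant one \cite{ALLPZ}.

Section \ref{S2} gives the hypotheses and a discrete form of the result. Section \ref{S3} contains the deterministic estimates and Section \ref{S4} the functional. Theorem \ref{main} is proved in Section \ref{S5}, together with a corollary on the limit from the remote past. Theorem \ref{lower} is proved in Section \ref{S6}.

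\section{Hypotheses and reduction to nonexpansive maps}\label{S2}

\begin{hyp}\label{hyp}
The drift $b:[0,\infty)\times K\to\R^n$ is measurable and satisfies \eqref{diss}. On each bounded time interval, it is bounded and uniformly Lipschitz in $x$.
\end{hyp}

Under this hypothesis, \eqref{SDE} has a unique strong solution \cite[Theorem 4.1]{Tan}.

We write $A\lesssim A'$ if $A\le CA'$ with a numerical constant $C$. For matrices, $|\cdot|$ is the Hilbert--Schmidt norm and $\|\cdot\|$ the operator norm, and scalars stand for multiples of the identity. The projection on a closed convex set $H$ is $\Pi_H$.

A \emph{scheme of mesh $\tau$} consists of deterministic times $0=t_0<t_1<\cdots$ tending to infinity, with gaps at most $\tau$, and of deterministic $1$-Lipschitz maps $F_k$ from $\R^n$ to its closed unit ball. Let $\omega$ be a continuous path. A \emph{trajectory driven by $\omega$}, started at time $s$, is a right-continuous path $Z$ which has the increments of $\omega$ between the times $t_k$ and satisfies $Z_{t_k}=F_k(Z_{t_k-})$ for $t_k>s$. The distance between two trajectories with the same driver is nonincreasing. Adding an absolutely continuous $h$ to the driver moves a trajectory by at most $\int|\dot h|$.

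\begin{thm}\label{discrete}
Let $N\ge1$, let $r\le1/N$ be a power of $1/2$, and consider a scheme with $n\tau\le r^2$. If $X^0,X^1$ are driven by $B$ and start at time $0$ from points at distance $r$, then
\[
\E|X^1_t-X^0_t|^2\lesssim N^{-1/4}r^2\qquad\text{for } t\ge4N/r.
\]
\end{thm}

Mollifying the $F_k$ preserves the assumptions and approximates them uniformly. In proving Theorem \ref{discrete} we therefore assume that they are $C^1$. The link with \eqref{SDE} is the following lemma, proved in the Appendix.

\begin{lem}\label{approx}
Assume Hypothesis \ref{hyp}. Fix $T>0$, and put $\tau=T/m$ and $b_k=\int_{(k-1)\tau}^{k\tau}b(s,\cdot)\,ds$ for $1\le k\le m$. For large $m$, the equation $y=\Pi_K(z+b_k(y))$ defines a $(1-L\tau)^{-1}$-Lipschitz map $y=F_k(z)$ from $\R^n$ to $K$. If $Y_0=x$ and $Y_k=F_k(Y_{k-1}+B_{k\tau}-B_{(k-1)\tau})$, then $Y_m\to X^x_T$ almost surely as $m\to\infty$.
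\end{lem}

We also record the effect of a small shift of the noise.

\begin{lem}\label{girs}
Let $\omega$ be a Brownian motion in some filtration, and let $\zeta$ be measurable at the initial time. Let $\dot h$ be progressively measurable with $\int|\dot h|^2\le\eta\le r\le1$, where $\eta$ is a constant. For $G=G(\zeta,\omega)$, put $\tilde G=G(\zeta,\omega+h)$.
\begin{enumerate}[(1)]
\item If $0\le G\le4$, then $\E\tilde G\lesssim\E G+r^3$.
\item $|\E\tilde G-\E G|\lesssim(\eta\,\E G^2)^{1/2}$.
\item If $0\le H\le2$ is any random variable, then $\E[|\tilde G|H]\lesssim(\E G^2)^{1/2}(\E H^2+r^3)^{1/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\cE=\exp(-\int\ip{\dot h}{d\omega}-\frac12\int|\dot h|^2)$. By Girsanov's theorem, $\E[\cE\tilde G]=\E G$. Moreover $\E\cE^{-1}\le e^\eta$, $\E\cE^{-2}\le e^{3\eta}$ and $\P(\cE<e^{-2})\le e^{-1/(2r)}\lesssim r^6$. Splitting on $\{\cE<e^{-2}\}$ gives (1), and also $\E[\cE^{-1}H^2]\lesssim\E H^2+r^3$. Item (3) follows from the Cauchy--Schwarz inequality with weight $\cE$. The same inequality gives $|\E[\tilde G(1-\cE)]|^2\le\E G^2\,(\E\cE^{-1}-1)$, which proves (2).
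\end{proof}

\section{Bounds on the deformation of chords}\label{S3}

This section is deterministic. For a finite family $Z=(Z^i)$ of trajectories with the same driver on $[u,t]$, define its \emph{loss}
\[
\Lambda(Z)=\sum_{i<i'}\left(|Z^i_u-Z^{i'}_u|^2-|Z^i_t-Z^{i'}_t|^2\right).
\]
Convex combinations $c=\sum p_iZ^i$ and $c'=\sum q_jY^j$ satisfy
\begin{equation}\label{var}
|c'-c|^2=\sum_{i,j}p_iq_j|Y^j-Z^i|^2-\sum_{i<i'}p_ip_{i'}|Z^i-Z^{i'}|^2-\sum_{j<j'}q_jq_{j'}|Y^j-Y^{j'}|^2 .
\end{equation}

\begin{lem}\label{affine}
Let the family $Z$ be driven by $\omega$ and the family $Y$ by $\omega+h$. Let the weights $q_j$ be constant, let the $p_i$ be Lipschitz in time, and assume $\dot h=\sum\dot p_iZ^i$. Then
\[
|c'_t-c_t|^2\le|c'_u-c_u|^2+\Lambda(Z)+\Lambda(Y).
\]
\end{lem}

\begin{proof}
Between jump times, $c'-c$ and the distances within each family are constant. At a jump time, no distance in \eqref{var} increases. Sum over the jumps.
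\end{proof}

The next lemma says that two chords which nearly cross, and nearly keep their lengths, nearly keep their angle.

\begin{lem}\label{cross}
Let $Z=(Z^0,Z^1)$ be driven by $\omega$ and $Y=(Y^0,Y^1)$ by $\omega+h$. Form $c,c'$ with constant weights in $[\frac14,\frac34]$, and put
\[
\Gamma=|c'_u-c_u|^2+\Lambda(Z)+\Lambda(Y)+\Big(\int_u^t|\dot h|\Big)^2 .
\]
Then
\[
\left|\ip{Z^1_t-Z^0_t}{Y^1_t-Y^0_t}-\ip{Z^1_u-Z^0_u}{Y^1_u-Y^0_u}\right|\lesssim\Gamma .
\]
If $h=0$, the loss of the four trajectories together satisfies $\Lambda(Z,Y)\lesssim\Gamma$.
\end{lem}

\begin{proof}
Let $\lambda_{ij}(s)\ge0$ be the total decrease of $|Y^j-Z^i|^2$ at the jump times in $(u,s]$, so that
\begin{equation}\label{lij}
|Y^j_s-Z^i_s|^2=|Y^j_u-Z^i_u|^2+2\int_u^s\ip{Y^j-Z^i}{\dot h}-\lambda_{ij}(s).
\end{equation}
By \eqref{var},
\[
|c'_s-c_s|^2+\sum p_iq_j\lambda_{ij}(s)\le\Gamma+2\int_u^s\ip{c'-c}{\dot h}\le\Gamma+2\sqrt\Gamma\sup_{[u,t]}|c'-c| .
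\]
Hence $\sup|c'-c|\le3\sqrt\Gamma$, and then $\lambda_{ij}(t)\lesssim\Gamma$. This gives the last assertion. For the first, use
\[
2\ip{Z^1-Z^0}{Y^1-Y^0}=-\sum_{i,j}(-1)^{i+j}|Y^j-Z^i|^2 .
\]
The integrals in \eqref{lij} cancel in this signed sum.
\end{proof}

We now slide a chord along itself. The change in the chord is at most of the order of the square root of the loss. Its scalar product with a second chord is at most of the order of the joint loss itself.

\begin{lem}\label{slide}
Let $Z=(Z^0,Z^1)$ and $Y=(Y^0,Y^1)$ be driven by $\omega$, and put $V=Z^1-Z^0$, $U=Y^1-Y^0$. Let $\beta:[u,t]\to[0,\frac14]$ be Lipschitz with $\beta_u=0$, and let $\dot h=\dot\beta V$. Mark with a tilde the trajectories that have the same positions at time $u$ and are driven by $\omega+h$. Then
\begin{align}
|\tilde V_t-V_t|^2&\lesssim\Lambda(Z)+\Lambda(\tilde Z),\label{sl1}\\
|\ip{U_t}{\tilde V_t-V_t}|&\lesssim\Lambda(Z,Y)+\Lambda(\tilde Z,\tilde Y).\label{sl2}
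\end{align}
\end{lem}

\begin{proof}
For $p\in\{0,\frac12\}$, apply Lemma \ref{affine} to $Z^0+(p+\beta)V$ and $\tilde Z^0+p\tilde V$. Subtracting the two differences gives \eqref{sl1}.

For \eqref{sl2}, let $\Lambda$ be its right side. For $p,q\in[0,1]$, the point $c(p,q)=\frac12(Z^0+pV+Y^0+qU)$ is a convex combination of the four trajectories. Define $\tilde c$ likewise and, for $p\in\{0,\frac12\}$, put
\[
e(p)=\tilde c_t(p,\tfrac12)-c_t(p+2\beta_t,\tfrac12).
\]
Apply Lemma \ref{affine} to $c(p+2\beta,q)$ and $\tilde c(p,\frac12)$, with $q=0$ and $q=1$. We get
\[
|e(p)\pm\tfrac14U_t|^2\le\tfrac1{16}|U_u|^2+\Lambda\le\tfrac1{16}|U_t|^2+2\Lambda .
\]
So $|\ip{e(p)}{U_t}|\le4\Lambda$. Since $e(\frac12)-e(0)=\frac14(\tilde V_t-V_t)$, the claim follows.
\end{proof}

\section{A functional of the conditional covariance}\label{S4}

Let $0<a\le1$. For a nonnegative symmetric matrix $\Sigma$ with $\tr\Sigma\le1$, put
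\[
S_a(\Sigma)=\Sigma(\Sigma+a)^{-1},\qquad\Psi_a(\Sigma)=\tr\left(\Sigma S_a(\Sigma)\right).
\]
One may think of $\Psi_a$ as the sum of the eigenvalues larger than $a$. For every symmetric $S$,
\begin{equation}\label{square}
\Psi_a(\Sigma)=2\tr(S\Sigma)-\tr\left(S(\Sigma+a)S\right)+\left|(S-S_a(\Sigma))(\Sigma+a)^{1/2}\right|^2 .
\end{equation}
We will often use
\begin{equation}\label{res}
\|\Sigma^{1/2}(\Sigma+a)^{-1}\|\le\frac1{2\sqrt a}.
\end{equation}
For a random vector $v$ with $|v|\le1$ and a $\sigma$-field or random variable $\G$, define
\[
S_a(v\,|\,\G)=S_a\left(\E[vv^T|\G]\right),\qquad\cP_a(v\,|\,\G)=\E\,\Psi_a\left(\E[vv^T|\G]\right)\in[0,1].
\]

\begin{lem}\label{prop}
Let $v,w$ be random vectors in the unit ball.
\begin{enumerate}[(1)]
\item If $\G'\subset\G$, then $\cP_a(v|\G)-\cP_a(v|\G')\ge a\,\E|S_a(v|\G)-S_a(v|\G')|^2$.
\item $|\cP_a(v|\G)-\cP_a(w|\G)|\le2\E|v-w|$, and $\E\|S_a(v|\G)-S_a(w|\G)\|^2\le a^{-1}\E|v-w|^2$.
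\item $|\cP_a(v|M)-\cP_a(w|M')|$ is at most twice the total variation distance between the laws of $(v,M)$ and $(w,M')$.
\item Suppose that, for some function $g\ge0$ and almost all pairs of sample points $\zeta,\zeta'$,
\[
|\ip{w(\zeta)}{w(\zeta')}-\ip{v(\zeta)}{v(\zeta')}|\le g(\zeta)+g(\zeta').
\]
Then $|\Psi_a(\E ww^T)-\Psi_a(\E vv^T)|\le3a^{-1/2}\,\E g$.
\end{enumerate}
\end{lem}

\begin{proof}
Item (1) is the expectation of \eqref{square} with $\Sigma=\E[vv^T|\G]$ and $S=S_a(v|\G')$. The same identity shows that
\[
\cP_a(v|\G)=\max_S\E\left[\ip{(2S-S^2)v}v-a|S|^2\right],
\]
over $\G$-measurable $S$ with $0\le S\le1$ and $a|S|^2\le1$. The expression in brackets lies in $[-1,1]$ and is $2$-Lipschitz in $v$. This proves (3) and the first half of (2).

If $\Sigma,\Sigma'$ are the conditional second moment matrices of $v,w$, then
\[
S_a(\Sigma)-S_a(\Sigma')=a(\Sigma+a)^{-1}\,\E\left[v(v-w)^T+(v-w)w^T\,\big|\,\G\right](\Sigma'+a)^{-1}.
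\]
Test this on two unit vectors. The Cauchy--Schwarz inequality and \eqref{res} give the second half of (2).

For (4), let $T,T'$ be the finite rank operators on $L^2(\P)$ with kernels $\ip{v(\zeta)}{v(\zeta')}$ and $\ip{w(\zeta)}{w(\zeta')}$. Their nonzero eigenvalues are those of $\Sigma=\E vv^T$ and $\Sigma'=\E ww^T$. Put $Q=T(T+a)^{-1}$, and define $Q'$ likewise. We have $\Psi_a(\Sigma)=\tr(T-aQ)$ and $a(Q'-Q)=(1-Q')(T'-T)(1-Q)$. Therefore
\[
\Psi_a(\Sigma')-\Psi_a(\Sigma)=\tr\left((T'-T)(Q+Q'-QQ')\right).
\]
The kernel of $Q$ is $\ip{v(\zeta)}{(\Sigma+a)^{-1}v(\zeta')}$. By \eqref{res}, its $L^2$ norm in either variable, the other being fixed, is at most $1/(2\sqrt a)$. The same holds for $Q'$, and for $QQ'$ because $Q$ and $Q'$ are contractions. Integrating these three kernels against $g(\zeta)+g(\zeta')$ proves (4).
\end{proof}

From now until the end of the proof of Theorem \ref{discrete}, we work under its assumptions. Put
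\[
v_t=\frac{X^1_t-X^0_t}r,\qquad\ell(s,t)=|v_s|^2-|v_t|^2,\qquad\delta(s,t)=\E\ell(s,t)+r^3 .
\]
For $p\in[0,1]$, let $\gamma^s(p)$ be the trajectory driven by $B$ and started at time $s$ from $X^0_s+prv_s$. Let $\alpha$ be uniform on $[\frac14,\frac34]$ and independent of $B$. The same $\alpha$ is used for every $s$. Given $0<\sigma\le\frac14$, we define a marked point, a tangent vector and a short chord by
\[
M^s_t=\gamma^s_t(\alpha),\qquad\xi^s_t=\frac{\partial_p\gamma^s_t(\alpha)}r,\qquad w^s_t=\frac{\gamma^s_t(\alpha+\sigma)-\gamma^s_t(\alpha-\sigma)}{2\sigma r}.
\]
Both vectors have norm at most $|v_s|\le1$. Put $m(s,t)=|v_s|^2-|w^s_t|^2$.

\begin{lem}\label{curve}
For $s\le t$, each of $\E|\xi^s_t-v_t|^2$, $\E|w^s_t-v_t|^2$ and $\E m(s,t)$ is at most $2\delta(s,t)$. Moreover,
\begin{align}
|M^s_t-X^0_t-\alpha rv_t|^2&\le r^2\ell(s,t),\label{sag1}\\
\left|M^s_t-\tfrac12\left(\gamma^s_t(\alpha+\sigma)+\gamma^s_t(\alpha-\sigma)\right)\right|^2&\le4\sigma^2r^2m(s,t).\label{sag2}
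\end{align}
\end{lem}

\begin{proof}
The function $\varphi(p)=|v_s|^2+|v_t|^2-2r^{-1}\ip{\partial_p\gamma^s_t(p)}{v_t}$ is nonnegative, and its integral over $[0,1]$ is $\ell(s,t)$. We have $|\xi^s_t-v_t|^2\le\varphi(\alpha)$, and $|w^s_t-v_t|^2+m(s,t)$ is the mean of $\varphi$ on $[\alpha-\sigma,\alpha+\sigma]$. Averaging over $\alpha$ gives the first assertion. The other two follow from Lemma \ref{affine} with $h=0$.
\end{proof}

Define
\[
P_a(s,t)=\cP_a(v_t\,|\,M^s_t),\qquad\G_{s,u}=\sigma\left(M^s_u,\ B_t-B_u:\ t\ge u\right).
\]
For $t\ge u$, the point $M^s_t$ is $\G_{s,u}$-measurable. The next lemma shows that $P_a$ is almost nonincreasing in time, even if the marked point is put back on the straight chord.

\begin{lem}\label{mono}
Let $s\le u$, $t\ge u+r$ and $\delta=\delta(s,t)$. Then
\begin{align}
\cP_a(v_t\,|\,\G_{s,u})-P_a(s,u)&\lesssim a^{-1/2}\delta,\label{mo1}\\
P_a(u,t)-P_a(s,u)&\lesssim a^{-1/2}\delta+r\sqrt{\delta/(t-u)}.\label{mo2}
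\end{align}
\end{lem}

\begin{proof}
Let $\zeta=(\alpha,B|_{[0,u]})$ and $\omega=(B_{t'}-B_u)_{t'\ge u}$. They are independent, so the law of $\zeta$ given $\G=\G_{s,u}$ is its law given $M^s_u$. In particular $\cP_a(v_u|\G)=P_a(s,u)$.

Take two pasts $\zeta,\zeta'$ with the same $M^s_u$, and the same future $\omega$. Primes refer to $\zeta'$. By \eqref{sag1}, at time $u$ the point of parameter $\alpha$ on the first chord is within $r\sqrt{\ell(s,u)}$ of $M^s_u$, and similarly for the second chord. Lemma \ref{cross} gives
\[
|\ip{v_t}{v'_t}-\ip{v_u}{v'_u}|\lesssim\ell(s,t)+\ell'(s,t).
\]
Lemma \ref{prop}(4), applied conditionally on $\G$, proves \eqref{mo1}.

For \eqref{mo2}, let $\rho=|M^u_u-M^s_u|\le r\sqrt{\ell(s,u)}$. We construct an adapted shift $h=h(\zeta,\omega)$ as follows. Between jump times, $\dot h$ pushes the trajectory issued from $M^u_u$ straight towards $M^s$ at speed $\rho/(t-u)$, until they meet. Jumps do not increase their distance, so they meet by time $t$. Thus, with tildes denoting the driver $\omega+h$,
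\[
\tilde M^u_t=M^s_t,\qquad\int|\dot h|\le\rho,\qquad\int|\dot h|^2\le\frac{\rho^2}{t-u}\le r .
\]
By Girsanov's theorem and Pinsker's inequality, the laws of $(\zeta,\omega+h)$ and $(\zeta,\omega)$ are at total variation distance at most $(\E\int|\dot h|^2)^{1/2}$. Items (3) and (1) of Lemma \ref{prop} give
\[
P_a(u,t)\le\cP_a(\tilde v_t\,|\,\G)+2r\sqrt{\delta/(t-u)} .
\]
For two pasts as above, the two shifted drivers differ by a path of variation at most $\rho+\rho'$. Lemma \ref{cross} now gives
\[
|\ip{\tilde v_t}{\tilde v'_t}-\ip{v_u}{v'_u}|\lesssim\tilde\ell(s,t)+\tilde\ell'(s,t).
\]
Lemma \ref{girs}(1) shows that $\E\tilde\ell(s,t)\lesssim\delta$. We conclude again by Lemma \ref{prop}(4).
\end{proof}

Tangent vectors are needed because their conditional covariance is regular in space. If $t\ge s+\tau$ is not a jump time, then $M^s_t$ is a bounded random vector plus a Gaussian increment that is independent of this vector and of $\xi^s_t$. Therefore
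\[
f_{s,t}(x)=\E\left[\xi^s_t(\xi^s_t)^T\,\big|\,M^s_t=x\right]
\]
is smooth on $\R^n$, with bounded derivatives. Put
\[
I_a(s,t)=\E\sum_{i=1}^n\left|\partial_i\big(S_a(f_{s,t})\big)\,(f_{s,t}+a)^{1/2}\right|^2(M^s_t).
\]

\begin{lem}\label{fisher}
For $s+\tau\le u\le u'$,
\[
\int_u^{u'}I_a(s,t)\,dt\le\cP_a(\xi^s_u\,|\,M^s_u)-\cP_a(\xi^s_{u'}\,|\,M^s_{u'}).
\]
\end{lem}

\begin{proof}
Omit the index $s$. Between two jump times, the density $p$ of $M_t$ and the matrix $pf$ solve the heat equation. Hence
\[
\left(\partial_t-\tfrac12\Delta\right)\left(p\,\Psi_a(f)\right)=-\tfrac12\,p\sum_iD^2\Psi_a(f)[\partial_if,\partial_if].
\]
The identity \eqref{square} holds for all symmetric $\Sigma>-a$, and its first two terms are affine in $\Sigma$. Expanding it to second order gives
\[
\tfrac12D^2\Psi_a(\Sigma)[H,H]=\left|DS_a(\Sigma)[H]\,(\Sigma+a)^{1/2}\right|^2 .
\]
Since $p$ and its derivatives have Gaussian decay, integration in $x$ yields $\frac d{dt}\cP_a(\xi_t|M_t)=-I_a(s,t)$ between jumps.

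It remains to see that $\cP_a(\xi_t|M_t)$ has no upward jump at $t_k$. There $\xi$ is multiplied by $J=DF_k(M_{t_k-})$, with $\|J\|\le1$. The ordered eigenvalues of $JfJ^T$ are at most those of $f$. Together with Lemma \ref{prop}(1), this gives
\[
\cP_a(\xi_{t_k}|M_{t_k})\le\cP_a(\xi_{t_k}|M_{t_k-})\le\cP_a(\xi_{t_k-}|M_{t_k-}).
\]
Finally, for $t_k<t<t_{k+1}$, we have $\cP_a(\xi_t|M_t)\le\cP_a(\xi_{t_k}|M_{t_k},B_t-B_{t_k})=\cP_a(\xi_{t_k}|M_{t_k})$.
\end{proof}

\section{Dimension-free bound on $|X^x_t-X^y_t|$}\label{S5}

We first estimate the contribution of the eigenvalues of $f$ that are smaller than $a$, and of those that are comparable to $a$.

\begin{prop}\label{scale}
Let $r\le a\le1$, $\theta\ge r$, $s\ge0$ and $u=s+\theta$. Let $t\in[s+2\theta,s+3\theta]$ not be a jump time. Write $M=M^s_t$, $f=f_{s,t}$, $S=S_a(f)$, $\delta=\delta(s,t)$, $I=I_a(s,t)$, and
\[
\ve=\delta+\cP_a(v_t|\G_{s,u})-P_a(s,t),\qquad\mathcal R=\sqrt{\frac{a+\delta}\theta}+\sqrt\delta+\sqrt I+\sqrt{\frac{I\delta}a}.
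\]
Then
\begin{align}
\E\tr\left(f(1-S)\right)(M)&\lesssim\mathcal R+\frac{\sqrt\delta}r,\label{sc1}\\
\E\tr\left(fS(1-S)\right)(M)&\lesssim\mathcal R+\frac1r\left(\frac\delta{a^{3/4}}+\sqrt{\frac{\delta\ve}a}\right).\label{sc2}
\end{align}
\end{prop}

\begin{proof}
Write $v=v_t$, $\xi=\xi^s_t$, $\ell=\ell(s,t)$ and $\G=\G_{s,u}$. Let $A$ be one of the matrix fields $1-S$ and $S(1-S)$.

\textit{Step 1: sliding.} On $[u,t]$, shift the noise by
\[
\dot h=\frac{X^1-X^0}{4(t-u)},\qquad\text{so that}\qquad\int|\dot h|\le\frac r4,\quad\int|\dot h|^2\le\frac{r^2}\theta\le r.
\]
For $\kappa\in[0,1]$, let $M^\kappa,v^\kappa,\xi^\kappa$ be computed with the driver $B+\kappa h$. A tilde stands for $\kappa=1$. By \eqref{sl1}, Lemma \ref{curve} and Lemma \ref{girs}(1),
\begin{equation}\label{close}
\E|v^\kappa-v|^2+\E|\xi^\kappa-v^\kappa|^2\lesssim\delta .
\end{equation}
Apply Lemma \ref{affine} to the shifted marked point and to the point of the unshifted chord whose parameter moves linearly from $\alpha$ to $\alpha+\frac14$. With \eqref{sag1} at times $u$ and $t$, this gives
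\begin{equation}\label{move}
\left|\tilde M-M-\tfrac r4v\right|\le2r\sqrt\ell .
\end{equation}

\textit{Step 2: confinement.} Let $\chi$ be the projection on the ball of radius $3$ about the origin, and put $W=\ip{A(M)\chi(M)}v$. By \eqref{res}, $\|f^{1/2}A\|\le\sqrt a/2$. Replacing $v$ by $\xi$ and conditioning on $M$, we get $\E W^2\lesssim a+\delta$. Lemma \ref{girs}(2) gives
\begin{equation}\label{dW}
|\E\tilde W-\E W|\lesssim r\sqrt{(a+\delta)/\theta}.
\end{equation}
On the other hand, $\tilde W-W=W_1+W_2+W_3$, where
\begin{align*}
W_1&=\ip{A(M)(\chi(\tilde M)-\chi(M))}{\tilde v},\\
W_2&=\ip{\chi(\tilde M)}{(A(\tilde M)-A(M))\tilde v},\\
W_3&=\ip{\chi(M)}{A(M)(\tilde v-v)} .
\end{align*}
We have $|\tilde M-M|\le r/4$ and $\P(|M|>2)\le n\tau\le r^2\le\sqrt\delta$. By \eqref{close} and \eqref{move},
\[
\E W_1=\tfrac r4\,\E\ip{A(M)\xi}\xi+O(r\sqrt\delta)=\tfrac r4\,\E\tr(fA)(M)+O(r\sqrt\delta).
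\]

To treat $W_2$, write $|\nabla A\,z|^2=\sum_i|(\partial_iA)z|^2$ and $|\nabla A|^2=\sum_i|\partial_iA|^2$. The derivative $\partial_iA$ equals $-\partial_iS$ or $(\partial_iS)(1-S)-S\,\partial_iS$, and $S$ commutes with $f$. Therefore
\[
\E|\nabla A(M)\,\xi|^2=\E\sum_i|(\partial_iA)f^{1/2}|^2(M)\le4I,\qquad\E|\nabla A(M)|^2\le4I/a .
\]
The curve $\kappa\mapsto M^\kappa$ has speed at most $r/4$, so
\[
|W_2|\le r\int_0^1\left(|\nabla A(M^\kappa)\,\xi^\kappa|+|\nabla A(M^\kappa)|\,|\tilde v-\xi^\kappa|\right)d\kappa .
\]
Lemma \ref{girs}(3) for the shift $\kappa h$, together with \eqref{close}, gives $\E|W_2|\lesssim r(\sqrt I+\sqrt{I\delta/a})$. Comparing with \eqref{dW}, we obtain
\begin{equation}\label{key}
\E\tr(fA)(M)\lesssim\mathcal R+r^{-1}\E|A(M)(\tilde v-v)| .
\end{equation}
With \eqref{close}, this proves \eqref{sc1}.

\textit{Step 3: turning is almost orthogonal to the other chords.} To deduce \eqref{sc2} from \eqref{key}, it suffices to show that
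\begin{equation}\label{orth}
\E|S(M)(\tilde v-v)|\lesssim a^{-3/4}\del{}ta+\sqrt{\delta\ve/a}.
\end{equation}
Take $\sigma=a^{1/4}/4$ in the definition of the short chord $w=w^s_t$. Let $\zeta$ be the past up to time $u$, as in Lemma \ref{mono}. Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $M^s_u$, the pair being independent of the noise after $u$. Continue both pasts with this same noise, and let $\E'$ denote integration over $\zeta'$. Then
\[
\Sigma:=\E[ww^T|\G]=\E'[w'w'^T].
\]

Let $Z=(X^0,X^1)$, and let $Y$ be the pair of endpoints of the short chord of the copy. Thus $Y^1_t-Y^0_t=2\sigma rw'$. By \eqref{sag1} and \eqref{sag2}, both chords pass near $M^s_u$ at time $u$. Writing $m'=m'(s,t)$, we get from Lemma \ref{cross} on $[u,t]$
\[
\Lambda(Z,Y)\lesssim r^2(\ell+\sigma^2m').
\]
The same bound holds with tildes when all four trajectories are driven by $B+h$. Hence \eqref{sl2} gives
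\[
|\ip{w'}{\tilde v-v}|\lesssim\sigma^{-1}(\ell+\tilde\ell)+\sigma(m'+\tilde m').
\]
Each of $\ell,\tilde\ell,m',\tilde m'$ has expectation $\lesssim\delta$, by Lemma \ref{curve} and by Lemma \ref{girs}(1) with initial data $(\zeta,\zeta')$.

For a unit vector $q$,
\[
\ip q{S_a(\Sigma)(\tilde v-v)}=\E'\left[\ip{(\Sigma+a)^{-1}q}{w'}\,\ip{w'}{\tilde v-v}\right].
\]
The first factor is bounded by $1/a$. By \eqref{res}, its absolute value has $\E'$-mean at most $a^{-1/2}$. Taking the supremum over $q$, and then the expectation,
\[
\E|S_a(\Sigma)(\tilde v-v)|\lesssim\left(\frac1{\sigma\sqrt a}+\frac\sigma a\right)\delta\lesssim a^{-3/4}\delta .
\]
Finally, pass from $S(M)=S_a(\xi|M)$ to $S_a(\Sigma)=S_a(w|\G)$ through $S_a(v|M)$ and $S_a(v|\G)$. Items (1) and (2) of Lemma \ref{prop} give $\E\|S(M)-S_a(\Sigma)\|^2\lesssim\ve/a$. Now \eqref{orth} follows from \eqref{close} and the Cauchy--Schwarz inequality.
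\end{proof}

\begin{proof}[Proof of Theorem \ref{discrete}]
Put $T=N/r$ and
\[
\bar P_a(\theta)=\frac1T\int_0^TP_a(s,s+\theta)\,ds .
\]

\textit{Step 1: averaging.} The function $|v_t|^2$ is nonincreasing with values in $[0,1]$, and $N\le1/r$. So, for $\theta\ge r$,
\begin{equation}\label{av0}
\frac1T\int_0^T\delta(s,s+\theta)\,ds\le\frac\theta T+r^3\le\frac{2\theta r}N .
\end{equation}
Apply \eqref{mo2} with $u=s+\theta$ and $t=u+\theta'$, and average over $s$. A translation of $s$ by $\theta$ changes the average of $P_a$ by at most $\theta/T$. For $\theta,\theta'\ge r$, we obtain
\begin{equation}\label{av1}
\bar P_a(\theta')-\bar P_a(\theta)\lesssim\frac{(\theta+\theta')r}{N\sqrt a}+r\sqrt{\frac{(\theta+\theta')r}{N\theta'}} .
\end{equation}
Using this in both directions, we have for $r\le a\le1$
\begin{align}
|\bar P_a(\theta')-\bar P_a(1)|&\lesssim r^{1/2}N^{-1/4}&&\text{if } r\le\theta'\le3\sqrt N,\label{av2}\\
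|\bar P_a(\theta')-\bar P_a(\theta)|&\lesssim\theta r/\sqrt{Na}&&\text{if } a\le\theta\le\theta'\le3\theta.\label{av3}
\end{align}

Let $a\le\theta\le\sqrt N$. For the quantities of Proposition \ref{scale}, let a bar denote the average over $s\in[0,T]$ and $t\in[s+2\theta,s+3\theta]$. Then
\begin{equation}\label{av4}
\bar\delta\lesssim\frac{\theta r}N\le\frac a{\sqrt N},\qquad\bar\ve\lesssim\frac{\theta r}{\sqrt{Na}},\qquad\bar I\lesssim\frac r{\sqrt{Na}}+\sqrt{\frac r{N\theta}} .
\end{equation}
The first bound follows from \eqref{av0}, and the second from \eqref{mo1} and \eqref{av3}. For the third, Lemmas \ref{fisher}, \ref{prop}(2) and \ref{curve} give
\[
\int_{s+2\theta}^{s+3\theta}I_a(s,t)\,dt\le P_a(s,s+2\theta)-P_a(s,s+3\theta)+O\left(\sqrt{\delta(s,s+3\theta)}\right),
\]
and we use \eqref{av0} and \eqref{av3}. By the Cauchy--Schwarz inequality, the averages of \eqref{sc1} and \eqref{sc2} hold with $\bar\delta,\bar\ve,\bar I$ on the right.

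\textit{Step 2: one dyadic scale.} Let $r\le a\le1$ and choose $\theta=a^{5/6}\sqrt N$. By \eqref{av4},
\[
\sqrt{\frac{a+\bar\delta}\theta}+\sqrt{\bar\delta}+\frac1r\left(\frac{\bar\delta}{a^{3/4}}+\sqrt{\frac{\bar\delta\bar\ve}a}\right)\lesssim a^{1/12}N^{-1/4},\qquad\bar I\lesssim a^{1/12}N^{-1/2}.
\]
So the left side of \eqref{sc2} has average $\lesssim a^{1/24}N^{-1/4}$. For $0\le\lambda\le1$,
\[
\frac{\lambda^2}{\lambda+a/2}-\frac{\lambda^2}{\lambda+a}\le\frac{a\lambda^2}{(\lambda+a)^2},\qquad\frac{\lambda^2}{\lambda+1}\le\frac{2\lambda^2}{(\lambda+1)^2}.
\]
Hence $\tr(fS(1-S))$ dominates $\Psi_{a/2}(f)-\Psi_a(f)$, and it dominates $\frac12\Psi_1(f)$ if $a=1$. We replace $\xi$ by $v$ using Lemma \ref{prop}(2), with an error $O(\sqrt{\bar\delta})$, and then apply \eqref{av2}. The result is
\[
\bar P_1(1)\lesssim N^{-1/4},\qquad\bar P_{a/2}(1)-\bar P_a(1)\lesssim a^{1/24}N^{-1/4}\quad(2r\le a\le1).
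\]
Summing over $a=1,\frac12,\dots,2r$ gives
\begin{equation}\label{above}
\bar P_r(1)\lesssim N^{-1/4}.
\end{equation}

\textit{Step 3: the smallest eigenvalues.} Now take $a=r$ and $\theta=r\sqrt N$. Then $\bar\delta\lesssim r^2N^{-1/2}$ and $\bar I\lesssim N^{-1/2}$, so the left side of \eqref{sc1} has average $\lesssim N^{-1/4}$. This left side equals
\[
\E|\xi^s_t|^2-\cP_r(\xi^s_t|M^s_t)=\E|v_t|^2-P_r(s,t)+O(\sqrt\delta).
\]
By \eqref{av2} and \eqref{above}, the average of $\E|v_t|^2$ is $\lesssim N^{-1/4}$. All times in this average are at most $T+3\sqrt N\le4T$. Since $|v_t|$ is nonincreasing, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By translation and Brownian scaling, we may assume $D=1$ and $0\in K$. Fix a power of two $N$ so large that Theorem \ref{discrete} gives $\E|X^1_t-X^0_t|\le r/8$. Let $r\le1/N$ be a power of $1/2$, put $T_r=16N/r$, and suppose $LT_r\le\frac12$.

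Apply Lemma \ref{approx} with $T=T_r$, and put $\kappa_k=(1-L\tau)^k\in[\frac12,1]$ for $k\le m$. The maps $z\mapsto\kappa_kF_k(z/\kappa_{k-1})$ are $1$-Lipschitz with values in the unit ball. Thus $\kappa_kY_k$ follows a scheme with gaps $\kappa_{k-1}^2\tau$, which we continue arbitrarily after $m$ steps. The first $m$ gaps add up to at least $4N/r$. By Theorem \ref{discrete}, letting $m\to\infty$,
\[
\E|X^x_{T_r}-X^y_{T_r}|\le r/4\qquad\text{if }|x-y|=r .
\]
For general $x,y\in K$, cut $[x,y]$ into pieces of length $r$ and one shorter piece. Distances grow at most by the factor $e^{LT_r}\le2$, so
\begin{equation}\label{step}
\E|X^x_{T_r}-X^y_{T_r}|\le\tfrac14|x-y|+2r .
\end{equation}
The same estimate holds from any initial time, and can be iterated by the Markov property.

A fixed number of steps with $r=1/N$ brings the mean distance below $8/N$. If the mean distance is at most $8r$, one step brings it below $4r$, and we continue with $r/2$. The durations form a geometric series. So, for some $T'_r\lesssim1/r$, the mean distance after a time $T'_r$ is at most $8r$, for any initial time and any initial points.

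Choose $r$ comparable to a large numerical multiple of $1/t+L$, so that $T'_r\le t$ and $LT_r\le\frac12$. If $r\le1/N$, apply the above on $[t-T'_r,t]$. Otherwise use the trivial bound $1$. This proves \eqref{main1}.

Now let $L=0$, and let $H_r$ be the first time at which the distance is at most $8r$. When $|x-y|>8r$, the right side of \eqref{step} is at most $\frac12|x-y|$. By the strong Markov property,
\[
\P(H_r-H_{2r}>kT_r)\le2^{1-k},\qquad\P(H_{1/N}>kT_{1/N})\le N2^{-k}.
\]
Consider the norm $\|H\|_{\psi_1}=\inf\{\lambda>0:\E e^{|H|/\lambda}\le2\}$. We have shown that $\|H_r-H_{2r}\|_{\psi_1}\lesssim1/r$ and $\|H_{1/N}\|_{\psi_1}\lesssim1$. The triangle inequality gives $\|H_r\|_{\psi_1}\lesssim1/r$. Since the distance is nonincreasing, \eqref{main2} follows.
\end{proof}

If the drift does not converge in time, one cannot expect a limit as $t\to\infty$, as observed in \cite{Cic}. In the dissipative case there is always a limit from the remote past, and it is a function of the noise alone.

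\begin{cor}
Let $b$ be defined for all $t\in\R$ and satisfy Hypothesis \ref{hyp} with $L=0$. Let $B$ be a two-sided Brownian motion, and let $X^{s,x}$ be the solution started from $x$ at time $s$. There is a process $X^*$, adapted to the past increments of $B$, such that
\[
\E|X^{s,x}_t-X^*_t|\le\frac{CD^3}{t-s}\qquad\text{for all } s<t,\ x\in K.
\]
\end{cor}

\begin{proof}
For $s'\le s$, the point $X^{s',x'}_s$ is independent of the increments of $B$ after $s$. By \eqref{main1}, $\E|X^{s',x'}_t-X^{s,x}_t|\le CD^3/(t-s)$. So these variables converge in $L^1$ as $s'\to-\infty$, to a limit that does not depend on $x'$.
\end{proof}

\section{Optimality of the rate}\label{S6}

\begin{proof}[Proof of Theorem \ref{lower}]
By translation and scaling, assume that $K$ contains the ball of radius $100$ about the origin and that $t\ge1$. Take $x=0$ and $y=re_1$, where $r=c_0/t$ and $c_0\le1$ is a small numerical constant. We keep the two particles away from $\partial K$ by folding the first axis.

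\textit{Step 1: an ideal dynamics.} For $p>0$, let $\phi_p(z)$ equal $z$ on $[-p,p]$, $2p-z$ for $z>p$, and $-2p-z$ for $z<-p$. This function maps $[-3p,3p]$ onto $[-p,p]$. Put $G_p(z)=\phi_p(z_1)e_1$ for $z\in\R^n$. Define
\[
d_j=2^{-j/4},\qquad\rho_0=7,\qquad\rho_{j+1}=\rho_j+2d_j,
\]
so that $\rho_j<20$ for all $j$.

Fix an integer $J$. The \emph{level} of $q\in2^{-J}\mathbb Z$ is the least $j\ge0$ such that $2^jq$ is an integer. For each such $q\in(0,t)$, of level $j$, choose $p_q$ uniformly in $[\rho_j,\rho_j+d_j]$, independently of everything else. Let the two particles follow $B$, and apply $G_{p_q}$ to them at time $q$.

Let $\Omega_0$ be the event that $B$ oscillates by at most $1$ on each interval of the grid in $[0,t]$. Take $J$ so large that $\P(\Omega_0)\ge7/8$. On $\Omega_0$, induction shows that both particles have norm at most $21$ at all times, and at most $p_q$ just after time $q$.

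Call $q$ \emph{bad} if, just before $q$, one of $\pm p_q$ lies between the first coordinates of the two particles. If no time is bad, their difference is always $\pm re_1$. Their distance never exceeds $r$. So, given $B$ and the earlier folds, a time of level $j$ is bad with probability at most $2r/d_j$.

Let $q$ have level $j\ge1$. The time $q-2^{-j}$ has a lower level. On $\Omega_0$, both first coordinates are then at most $\rho_j-d_{j-1}$ in absolute value. The folds strictly between these two times do not change first coordinates in $[-\rho_j,\rho_j]$. So $q$ can be bad only if the first coordinate of $B$ moves at least $d_{j-1}$ away from its value at $q-2^{-j}$ before time $q$. This has probability at most $2\exp(-2^{j/2-1})$. There are at most $2^jt$ times of level $j$. Hence
\[
\P(\Omega_0\text{ and some time is bad})\le2rt+4rt\sum_{j\ge1}2^{5j/4}\exp\left(-2^{j/2-1}\right)\le\frac18
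\]
if $c_0$ is small enough. By Fubini's theorem, we can fix deterministic values $p_q$ for which, with probability at least $3/4$, the event $\Omega_0$ holds and the final distance is $r$.

\textit{Step 2: folds are limits of products of projections.} In the plane spanned by $e_1,e_2$, let $H_i$ be the closed convex sector with apex $pe_1$ and directions of angle in $[i\pi/m,\pi]$, where $1\le i\le m$ and $m\ge3$. The map $\Pi_{H_m}\circ\cdots\circ\Pi_{H_1}$ fixes $ze_1$ for $z\le p$. For $z>p$, it sends $ze_1$ to
\[
\left(p-(z-p)\cos^m(\pi/m)\right)e_1 .
\]
Project first on the axis, then apply this map, and then its mirror image with apex $-pe_1$. As $m\to\infty$, the product converges to $G_p$ uniformly on the ball of radius $21$, for $7\le p\le20$. All intermediate points lie in the ball of radius $62$, because the projection on a sector does not increase the distance to its apex.

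\textit{Step 3: projections are limits of dissipative flows.} For a closed convex set $H$ and $\mu>0$, consider the drift
\[
-\mu(z-\Pi_Hz)=-\nabla\left(\tfrac\mu2\operatorname{dist}(z,H)^2\right).
\]
It is Lipschitz and dissipative, and its flow at time $s$ is $\Pi_Hz+e^{-\mu s}(z-\Pi_Hz)$. Let $\Delta_s$ be the difference between this flow and the unreflected solution with noise, started from the same point. By It\^o's formula, $|\Delta_s|^2-ns$ is a supermartingale. So $\sup_{s\le\mu^{-1/2}}|\Delta_s|\to0$ in probability as $\mu\to\infty$, uniformly in the starting point.

Replace each $G_{p_q}$ by its product of projections. Replace these projections by the corresponding drifts, acting on consecutive intervals of length $\mu^{-1/2}$ just after $q$, and put $b=0$ at all other times. There are finitely many maps. Hence, if first $m$ and then $\mu$ are large enough, the following holds with probability at least $1/2$: the two unreflected solutions stay in the ball of radius $99$ up to time $t$, and each ends within $r/4$ of its ideal position, the two ideal positions being at distance $r$. On this event the solutions coincide with those of \eqref{SDE}, and their distance at time $t$ is at least $r/2$.
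\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{approx}]
For large $m$, the map $y\mapsto\Pi_K(z+b_k(y))$ is a strict contraction of $K$, so $F_k$ is well defined. If $y=F_k(z)$ and $y'=F_k(z')$, the variational inequality for $\Pi_K$ gives
\[
|y-y'|^2\le\ip{y-y'}{z-z'+b_k(y)-b_k(y')}\le|y-y'||z-z'|+L\tau|y-y'|^2 .
\]
This is the Lipschitz bound.

Let $b^*$ be the supremum of $|b|$ on $[0,T]\times K$. Let $\eta$ be the sum of $\tau b^*$ and the modulus of continuity of $B$ on $[0,T]$ at scale $\tau$. For $(k-1)\tau\le t<k\tau$, put
\[
Z_t=Y_{k-1}+B_t-B_{(k-1)\tau}+\int_{(k-1)\tau}^tb(s,Y_k)\,ds,
\]
and put $Z_T=Y_m$. Then $Y_k=\Pi_K(Z_{k\tau-})$ and $|Z_t-Y_k|\le2\eta$.

Write $X=X^x$ and $\Phi=\Phi^x$. Since $X$ takes values in $K$, the jumps of $Z$ do not increase $|X-Z|$. Between jumps,
\[
d(X-Z)=\left(b(t,X)-b(t,Y_k)\right)dt+d\Phi .
\]
Using $Y_k\in K$ and \eqref{diss}, we obtain
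\[
\tfrac12\,d|X-Z|^2\le L\left(|X-Z|+2\eta\right)^2dt+2\eta\left(2b^*\,dt+d|\Phi|\right),
\]
where $|\Phi|$ is the total variation of $\Phi$. Almost surely $|\Phi|_T<\infty$ and $\eta\to0$. Gronwall's lemma gives $|X_T-Y_m|\to0$.
\end{proof}

\end{document}
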